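# Projection onto Permutahedra with Planar Entries Is as Hard as Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** The permutahedron $\mathcal{PH}(c)$ is the convex hull of all rearrangements of a list $c$ of $n$ entries. For real entries, uniformly separable Bregman projection onto $\mathcal{PH}(c)$ reduces to sorting and isotonic optimization. We show that for entries in the plane, even membership in $\mathcal{PH}(c)$ is as hard as linear programming. Take a system $Ay=b$, $y\ge0$ with $p$ equations and $q$ unknowns, scaled so that its data lie in $[-1,1]$ and its solutions in the unit $\ell_1$-ball. We build planar lists $c,z$ of length $O(pq)$ such that $z\in\mathcal{PH}(c)$ exactly when the system is feasible. With entries in $\mathbb R^3$, the length is linear in the sparse size of $A$. Planar membership is therefore P-complete, and it has a strongly polynomial algorithm if and only if linear programming does. The same holds for comparing three-state experiments in Blackwell's order. The reductions tolerate inverse-polynomial errors, so a near-linear-time, high-accuracy Euclidean projection would give near-linear-time, high-accuracy linear programming: for dense square systems in the planar case, and for sparse systems in $\mathbb R^3$.

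## 1 Introduction

For a list $c=(c_1,\dots,c_n)$ of points in $\mathbb R^k$, let

$$\mathcal{PH}(c)=\operatorname{conv}\{(c_{\pi(1)},\dots,c_{\pi(n)}) : \pi \text{ a permutation}\}\subset\mathbb R^{n\times k}.$$

Given a list $z$ and a Bregman divergence $\Delta_\phi$ on $\mathbb R^k$, the projection problem is

$$\min_{x\in\mathcal{PH}(c)}\ \sum_{l=1}^n\Delta_\phi(x_l,z_l).\tag{1}$$

For $k=1$, problem (1) is the projection step in online learning of rankings. The projection preserves the order of $z$ (Suehiro et al., 2012), and Lim and Wright (2016) used this to reduce (1) to isotonic optimization. For common divergences they solve it in $O(n\log d)$ time, where $d$ is the number of distinct entries of $c$.

For $k\ge2$, the relation $z\in\mathcal{PH}(c)$ is multivariate majorization, or the convex order between two empirical distributions. It governs the comparison of statistical experiments (Blackwell, 1953) and the existence of martingale couplings. The Euclidean case of (1) is Wasserstein projection in the convex order (Alfonsi et al., 2020). Linear optimization over $\mathcal{PH}(c)$ is still only an assignment problem, so one might hope for a combinatorial projection algorithm, at least in the plane. We show that any such algorithm would be a general linear programming algorithm.

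Call a system $Ay=b$, $y\ge0$ *normalized* if $A\in[-1,1]^{p\times q}$, $b\in[-1,1]^p$, and every solution has $\|y\|_1\le1$. Write $\operatorname{size}(A)=p+q+\operatorname{nnz}(A)$.

**Theorem 1.1.** *Given a normalized system, we can construct $c,z\in\mathbb R^{n\times k}$ in $O(n)$ arithmetic operations, either with $k=2$ and $n=O(pq)$ or with $k=3$ and $n=O(\operatorname{size}(A))$, such that:*

*(a) $z\in\mathcal{PH}(c)$ if and only if the system is feasible;*

*(b) for every $x\in\mathcal{PH}(c)$ there is $y\ge0$ with $\|Ay-b\|_\infty\le n^{O(1)}\|x-z\|$.*

*All coordinates have magnitude $n^{O(1)}$. If the data are multiples of $2^{-\beta}$, the coordinates are rationals with $O(\beta+\log n)$ bits.*

A point of $\mathcal{PH}(c)$ is its own projection, so the theorem applies to every divergence. For the Euclidean divergence, one approximate projection also yields an approximate solution $y$ (Theorem 6.1). Table 1 summarizes the results.

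| Entries | Result | Source |
|---|---|---|
| $\mathbb R$ | $O(n\log d)$ time for common divergences | Lim and Wright (2016) |
| $\mathbb R^2$ | P-complete; as hard as a dense linear program with $\Theta(n)$ coefficients | Sections 4, 6, 7 |
| $\mathbb R^3$ | as hard as a sparse linear program of size $\Theta(n)$ | Sections 5, 6 |
| $\mathbb R^2$, Euclidean | $\epsilon$-close solution in $\tilde O(n+d^4)$ randomized time | Section 8 |

*Table 1: Complexity of problem (1).*

**Related work.** The standard membership test for $k\ge2$ is a linear program over stochastic matrices (see Dahl, 1999). Guéant (2026) discusses the continuing lack of criteria comparable to the scalar ones. We know of no earlier hardness result in fixed dimension.

Several structured problems are known to capture linear programming:

- two-commodity flow (Itai, 1978; Ding et al., 2022);
- three-way transportation (De Loera and Onn, 2006);
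- the local marginal polytope (Průša and Werner, 2015).

Kyng and Zhang (2017) prove analogous results for linear equations. In these problems the input specifies a graph or a table of constraints. Here it is just two sets of unit masses, and all constraints must come from their positions.

We use two known ideas. One is that a convex function with equal integrals under both distributions confines every martingale coupling to the regions where it is affine (Ghoussoub et al., 2019; De March and Touzi, 2019). The other is the link between assignments and Voronoi-type diagrams (Aurenhammer et al., 1998). The constructions of Sections 4 and 5 are, to our knowledge, new.

## 2 Preliminaries

We treat a list as an $n\times k$ matrix and write $\|\cdot\|$ for the Euclidean or Frobenius norm. By Birkhoff's theorem,

$$\mathcal{PH}(c)=\{Pc: P\text{ doubly stochastic}\}.$$

By the theorem of Sherman (1951) and Blackwell (1953),

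$$z\in\mathcal{PH}(c)\iff\sum_l g(z_l)\le\sum_l g(c_l)\ \text{ for all convex } g:\mathbb R^k\to\mathbb R.\tag{2}$$

Membership is unchanged when one injective affine map is applied to all entries. We can therefore shrink and translate an instance into the domain of any $\phi$ whose domain has nonempty interior.

A point is an *$\epsilon$-close solution* of (1) if it lies within distance $\epsilon$ of the minimizer. A linear system with a known $\ell_1$-bound on its solutions is normalized by adding slack variables and scaling.

## 3 Reduction from Flows in Contact Networks

We place the entries of $c$ on the walls of a Voronoi diagram and choose $z$ so that each entry can be shared only by the two adjacent cells. It helps to picture the cells as rigid plates that exert forces on each other at these points.

### 3.1 Networks, loads and test functions

For $s\in\mathbb R^k$ let $\ell_s(u)=\langle s,u\rangle-\|s\|^2/2$. Thus $\ell_s(u)-\ell_{s'}(u)=(\|u-s'\|^2-\|u-s\|^2)/2$.

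**Definition 3.1.** A *network* consists of finitely many *sites* $s\in\mathbb R^k$ and finitely many *contacts*. A contact $e$ has a tail site $e^-$, a different head site $e^+$, and a position $c_e\in\mathbb R^k$ satisfying

$$\ell_{e^-}(c_e)=\ell_{e^+}(c_e)\ge\ell_s(c_e)+\tfrac14\quad\text{for all other sites } s.\tag{3}$$

Certain contacts $e_1,\dots,e_q$ are *variable* and the rest are *ordinary*. Every site must be an end of some ordinary contact.

A *load* $L$ assigns to each site a pair $L_s\in\mathbb R\times\mathbb R^k$, its *mass* and *moment*. A *flow* $f$ assigns a real number to each contact, and produces the load

$$(\partial f)_s=\sum_{e:\,e^+=s}f_e\,(1,c_e)-\sum_{e:\,e^-=s}f_e\,(1,c_e).$$

A *test function* $w$ assigns to each site an affine function $w_s$ on $\mathbb R^k$. Its *jump* at $e$ is $w_{e^+}(c_e)-w_{e^-}(c_e)$, and its *work* on a load is

$$\langle w,L\rangle=\sum_s\langle(w_s(0),\nabla w_s),L_s\rangle.$$

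Hence $\langle w,\partial f\rangle$ is the sum over contacts of $f_e$ times the jump at $e$. By (3), the test function $\ell=(\ell_s)$ has no jumps.

**Definition 3.2.** A network *encodes* $A\in\mathbb R^{p\times q}$ with bound $\Lambda\ge1$ if there are test functions $w^1,\dots,w^p$ and loads $\tau^1,\dots,\tau^p$, with zero mass at every site, such that:

- **(E1)** $w^j$ has jump $A_{ji}$ at $e_i$ and jump $0$ at every ordinary contact.
- **(E2)** For every $y\in\mathbb R^q$ there is a flow $f$ with $f_{e_i}=y_i$, $\|f\|_\infty\le\Lambda\|y\|_1$ and $\partial f=\sum_j(Ay)_j\tau^j$.
- **(E3)** $\langle w^j,\tau^{j'}\rangle$ is $1$ if $j=j'$ and $0$ otherwise, and $\langle\ell,\tau^j\rangle=0$.
- **(E4)** All of $\|s\|$, $\|c_e\|$, $|w^j_s(c_e)|$, $\|\nabla w^j_s\|$ and $\|\tau^j\|$ are at most $\Lambda$.

### 3.2 From a network to a permutahedron

Let $c$ contain two copies of each position $c_e$, so that $n$ is twice the number of contacts. Define a base allocation $m^0(s,e)$ as follows. An ordinary contact gives one copy to each end, and a variable contact gives both copies to its tail. Put

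$$n_s=\sum_e m^0(s,e)\ge1,\qquad B_s=\sum_e m^0(s,e)\,c_e,$$

and partition $[n]$ into sets $I_s$ of size $n_s$. For $x\in\mathbb R^{n\times k}$ define

$$L(x)_s=\Big(0,\ \sum_{l\in I_s}x_l-B_s\Big),\qquad \operatorname{gap}(x)=-\langle\ell,L(x)\rangle.$$

For $b\in\mathbb R^p$, let $t_s$ be the moment of $\Lambda^{-1}\sum_jb_j\tau^j$ at $s$. Let $z(b)$ be the list whose entries in $I_s$ all equal $(B_s+t_s)/n_s$. Then $L(z(b))=\Lambda^{-1}\sum_jb_j\tau^j$, so (E3) gives

$$\Lambda\langle w^j,L(z(b))\rangle=b_j,\qquad\operatorname{gap}(z(b))=0.\tag{4}$$

By (E4) and Cauchy–Schwarz, for $w\in\{\ell,w^1,\dots,w^p\}$,

$$|\langle w,L(x)-L(x')\rangle|\le\Lambda\sqrt n\,\|x-x'\|.\tag{5}$$

**Lemma 3.3.** *Suppose the network encodes $A$ with bound $\Lambda$.*

*(i) If $y\ge0$ and $\|y\|_1\le1$, then $z(Ay)\in\mathcal{PH}(c)$.*

*(ii) If $x\in\mathcal{PH}(c)$, then $\operatorname{gap}(x)\ge0$, and there is $y\ge0$ with*

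$$|\Lambda\langle w^j,L(x)\rangle-(Ay)_j|\le8\Lambda^2\operatorname{gap}(x)\quad\text{for all } j.$$

The proof is in Appendix A.1.

**Theorem 3.4.** *Suppose the network encodes the matrix of a normalized system, and let $z=z(b)$. Then $z\in\mathcal{PH}(c)$ if and only if the system is feasible. For every $x\in\mathcal{PH}(c)$ there is $y\ge0$ with $\|Ay-b\|_\infty\le9\Lambda^3\sqrt n\,\|x-z\|$.*

*Proof.* Take $y$ from Lemma 3.3(ii). By (4) and (5),

$$|\Lambda\langle w^j,L(x)\rangle-b_j|\le\Lambda^2\sqrt n\,\|x-z\|,\qquad \operatorname{gap}(x)\le\Lambda\sqrt n\,\|x-z\|.$$

This gives the bound. Taking $x=z$ shows that membership implies feasibility. The converse is Lemma 3.3(i). □

### 3.3 Strips

A *strip* is a sequence of integer sites $s_1,\dots,s_r$ in which each site is one unit further than the last along a fixed coordinate axis. Consecutive sites are joined by a *hinge*: $k$ ordinary contacts at affinely independent positions on their bisecting hyperplane. All hinges of a strip are translates of one another.

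Let $\mathcal H$ be the space of continuous functions on $\mathbb R$ that are affine on each interval $[a-\frac12,a+\frac12]$, $a\in\mathbb Z$. Each $h\in\mathcal H$ defines a test function on the strip. At the site with axis coordinate $a$, we apply the $a$th affine piece of $h$ to that coordinate. This test function has no jumps at hinges.

**Lemma 3.5.** *Let $L$ be a load on a strip such that $\sum_aL_{s_a}=0$ and every $h\in\mathcal H$ does zero work on $L$. Then some flow $f$ on the hinges has $\partial f=-L$ and*

$$\|f\|_\infty\le C(1+R)\sum_a\|L_{s_a}\|.$$

*Here $R$ bounds the norms of the hinge positions, and $C$ depends only on the shape of a hinge.*

The proof is in Appendix A.1.

## 4 Entries in the Plane

**Proposition 4.1.** *Every $A\in[-1,1]^{p\times q}$ is encoded by a network in $\mathbb R^2$ with $O(pq)$ contacts and bound $\Lambda=(p+q)^{O(1)}$.*

The network is a grid. The variables travel up its columns, and the positions of the contacts on the $j$th horizontal wall impose the $j$th equation.

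*Proof.* Put $r=q+3$, and set $A_{ji}=0$ for $q<i\le r$.

**One function per equation.** Define

$$\eta_{j0}=2q+3,\qquad \eta_{ji}=2A_{ji}-\eta_{j,i-1}\quad(1\le i\le r).$$

Then $3\le|\eta_{ji}|\le4q+3$. Let $h_j\in\mathcal H$ take the value $\eta_{ji}$ at $i+\frac12$; only the interval $[\frac12,r+\frac12]$ matters. Then $h_j(i)=A_{ji}$. The slope of $h_j$ at $i$ is $\sigma_{ji}=2(A_{ji}-\eta_{j,i-1})$, so $|\sigma_{ji}|\ge4$. With $\theta_{ji}=-A_{ji}/\sigma_{ji}$ we have

$$|\theta_{ji}|\le\tfrac14,\qquad h_j(i+\theta_{ji})=0.\tag{6}$$

**The network.** The sites are the points $(i,j)$ with $1\le i\le r$ and $0\le j\le p$, together with $\bot=(0,-1)$ and $\top=(0,p+1)$. Each row is a strip, with hinge contacts at $(i+\frac12,\,j\pm\frac14)$. The remaining contacts point upward and form $p+2$ levels. With $\rho_i=(i^2+1)/2$, they are as follows for $1\le i\le r$.

| Level | Tail | Head | Position |
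|---|---|---|---|
| $0$ | $\bot$ | $(i,0)$ | $(i,\,-\rho_i)$ |
| $1\le j\le p$ | $(i,j-1)$ | $(i,j)$ | $(i+\theta_{ji},\,j-\frac12)$ |
| $p+1$ | $(i,p)$ | $\top$ | $(i,\,p+\rho_i)$ |

The variable contacts are those of level $p+1$ with $i\le q$.

Condition (3) asks that the two ends be equidistant from the position, and that every other site be further by at least $\frac12$ in squared distance. For hinges and middle levels this follows from the offsets being at most $\frac14$. At level $p+1$, both ends are at squared distance $\rho_i^2=i^2+(\rho_i-1)^2$, and every other site is at squared distance at least $\rho_i^2+1$. Level $0$ is symmetric.

**(E1).** Let $w^j$ be the test function of $-h_j$ on rows $j,\dots,p$, and zero at all other sites. It has no jumps at hinges or at levels other than $j$ and $p+1$. It has no jumps at level $j$ by (6). At the $i$th contact of level $p+1$ its jump is $h_j(i)=A_{ji}$, which is zero for $i>q$.

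**(E3).** Let $\tau^j$ have moment $(-1/\sigma_{j1},0)$ at site $(1,j)$ and the opposite moment at site $(1,j-1)$. These two sites differ by $(0,1)$, so $\langle\ell,\tau^j\rangle=0$. The gradient of $w^{j'}$ is the same at both sites unless $j'=j$. In that case the gradients are $(-\sigma_{j1},0)$ and $0$, and the work is $1$.

**(E2).** Given $y\in\mathbb R^q$, choose $y_{q+1},y_{q+2},y_{q+3}$ so that

$$\sum_{i=1}^r y_i=\sum_{i=1}^r i\,y_i=\sum_{i=1}^r i^2y_i=0.\tag{7}$$

By Lagrange interpolation, each new value has magnitude at most $r^2\|y\|_1$. Send flow $y_i$ through the $i$th contact of levels $0$ and $p+1$.

For a middle level $j$, put $\mu_j=(Ay)_j/\sigma_{j1}$ and send through its $i$th contact the flow

$$g_{ji}=\frac{1}{\frac12+\theta_{ji}}\Big(\frac{y_i}2+\frac1{\eta_{ji}}\sum_{i'>i}A_{ji'}y_{i'}-\mu_j\mathbf 1_{i=1}\Big).$$

We claim that

$$\sum_{i=1}^r g_{ji}\,h(i+\theta_{ji})+\mu_jh'(1)=\sum_{i=1}^r y_i\,h(i)\qquad\text{for all }h\in\mathcal H.\tag{8}$$

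For $h=h_j$, this follows from (6) and the definition of $\mu_j$. Now let $h$ vanish up to $i-\frac12$, equal $h_j$ from $i+\frac12$ on, and be affine in between. For this $h$, (8) is the definition of $g_{ji}$. These $r+1$ functions form a basis of $\mathcal H$ on $[\frac12,r+\frac12]$, because their values at the half-integers form a triangular matrix with nonzero diagonal. This proves (8).

Let $f^0$ be the flow defined so far, and let $L=\partial f^0-\sum_j(Ay)_j\tau^j$. The term $-(Ay)_j\tau^j$ moves the moment $(\mu_j,0)$ upward across level $j$. So $L$ consists of one upward transfer across each level. By (8), every such transfer does the same work $\sum_iy_ih(i)$ on each $h\in\mathcal H$. Each row receives one transfer and passes on the next, so $\mathcal H$ does zero work on each row.

Each transfer also has total mass and moment zero. For the mass and the first coordinate, take $h(t)=1$ and $h(t)=t$ and use (7). At a middle level, the second coordinate is $j-\frac12$ times the mass. At the two outer levels it vanishes by (7), since $\rho_i$ is quadratic in $i$.

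Hence $L$ vanishes at $\top$ and $\bot$, and Lemma 3.5 applies to every row. Adding the resulting hinge flows to $f^0$ gives the flow required by (E2).

All the flows are bounded by $(p+q)^{O(1)}\|y\|_1$, and all the quantities in (E4) by $(p+q)^{O(1)}$. So $\Lambda$ can be a fixed integer polynomial in $p+q$. □

## 5 Entries in Three Dimensions

In the plane, every variable has to cross every equation. In $\mathbb R^3$ we use two skew strips. Each cell of one strip touches each cell of the other, so contacts are needed only for nonzero coefficients.

**Proposition 5.1.** *Every $A\in[-1,1]^{p\times q}$ with at most four nonzeros per column is encoded by a network in $\mathbb R^3$ with $O(p+q)$ contacts and bound $\Lambda=(p+q)^{O(1)}$.*

*Proof.* **The network.** The first strip has sites $s_a=(a,0,0)$ for $0\le a\le3q$. The second has sites $s'_a=(0,a,1)$ for $1\le a\le2p$. With $Q_a(t)=at-a^2/2$,

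$$\ell_{s_a}(u)=Q_a(u_1),\qquad\ell_{s'_a}(u)=Q_a(u_2)+u_3-\tfrac12.\tag{9}$$

The hinges of the first strip are at $(a+\frac12,0,-1)$, $(a+\frac12,1,-1)$ and $(a+\frac12,0,-2)$. Those of the second are at $(0,a+\frac12,2)$, $(1,a+\frac12,2)$ and $(0,a+\frac12,3)$. They satisfy (3), because $Q_a(t)\le t^2/2$ and $Q_a(a+\frac12)\ge0$.

For $|t-a|\le\frac14$ and $|t'-a'|\le\frac14$, a *link at $(t,t')$* is a contact from $s_a$ to $s'_{a'}$ at the position

$$\big(t,\ t',\ \tfrac12+Q_a(t)-Q_{a'}(t')\big).$$

It satisfies (3) by (9), since $Q_a(t)$ exceeds every other $Q_{a''}(t)$ by at least $\frac14$, and likewise for $t'$.

Give column $i$ four slots $\nu=1,\dots,4$, each with a row $j(i,\nu)$ and a coefficient $\alpha_{i\nu}$. The slots list the nonzeros of the column, padded with zero coefficients. Put

$$\lambda=(1,-3,3,-1),\qquad(t_{i1},\dots,t_{i4})=\big(3i-\tfrac54,\ 3i-\tfrac34,\ 3i-\tfrac14,\ 3i+\tfrac14\big).$$

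Checking the functions $1$, $t$ and $|t-3i+\frac12|$ shows that

$$\sum_\nu\lambda_\nu h(t_{i\nu})=0\qquad\text{for all }h\in\mathcal H.\tag{10}$$

Slot $(i,\nu)$ gets a link at $\big(t_{i\nu},\ 2j(i,\nu)+\alpha_{i\nu}/(4\lambda_\nu)\big)$. The link of slot $(i,1)$ is the variable contact $e_i$. Each row $j$ also gets a *ground link* at $(0,2j)$. No link touches the sites $s_{3i-2}$ or $s'_{2j-1}$, so on their intervals we are free to interpolate.

**(E1).** On the second strip, let $w^j$ come from a function in $\mathcal H$ that equals $4(t-2j)$ on the interval around $2j$ and vanishes on the intervals around the other even integers. Its value at the link of slot $(i,\nu)$ is $\beta_{i\nu}=\alpha_{i\nu}/\lambda_\nu$ if $j(i,\nu)=j$, and $\beta_{i\nu}=0$ otherwise.

On the first strip, let $w^j$ come from the function in $\mathcal H$ that vanishes on the interval around $0$ and takes the value $\beta_{i\nu}$ at $t_{i\nu}$ for $\nu=2,3,4$. These three values determine the function on the intervals around $3i-1$ and $3i$. By (10), the jump at $e_i$ is $\sum_\nu\lambda_\nu\beta_{i\nu}=A_{ji}$. All other jumps are zero.

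**(E3).** Let $\tau^j$ have moment $\frac14(0,1,-2j)$ at $s'_{2j}$ and the opposite moment at $s_0$. This vector is orthogonal to $s'_{2j}-s_0=(0,2j,1)$, so $\langle\ell,\tau^j\rangle=0$. The gradient of $w^{j'}$ is zero at $s_0$. At $s'_{2j}$ it is $(0,4,0)$ if $j'=j$ and zero otherwise.

**(E2).** Send $\lambda_\nu y_i$ through the link of slot $(i,\nu)$. Choose the flow on each ground link so that the net mass at its head is zero. Call this flow $f^0$, and let $L=\partial f^0-\sum_j(Ay)_j\tau^j$.

On the first strip, $\mathcal H$ does zero work on $L$. Indeed, each column contributes zero by (10), the ground flows sum to $-\sum_{i,\nu}\lambda_\nu y_i=0$, and the moments of $\tau^j$ have first coordinate zero.

On the second strip, the work of $h\in\mathcal H$ at $s'_{2j}$ is

$$h'(2j)\Big(\sum_{(i,\nu):\,j(i,\nu)=j}\lambda_\nu y_i\,\frac{\alpha_{i\nu}}{4\lambda_\nu}-\frac{(Ay)_j}4\Big)=0.$$

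The total loads on the two strips are opposite. Their mass and first two moment coordinates therefore vanish, by the two computations just made. For the third coordinate, note that $\langle\ell,L\rangle=0$ and that $\max_{a\in\mathbb Z}Q_a\in\mathcal H$. By (9), $\langle\ell,L\rangle$ equals the third moment coordinate of the second strip, which is therefore zero.

Lemma 3.5 now supplies the hinge flows. As before, all quantities are polynomially bounded. □

**Proof of Theorem 1.1.** For $k=2$, combine Proposition 4.1 and Theorem 3.4.

For $k=3$, first replace each variable by one copy per nonzero in its column (at least one copy). Join consecutive copies by equality constraints, and divide $b$ by $p$. The new system is normalized, has size $O(\operatorname{size}(A))$, and has at most three nonzeros per column. Its solutions correspond to those of the original system. If it has residual at most $\epsilon$ at some point, then $p$ times the first copies have residual at most $p(1+pq)\epsilon$ in the original system. Now apply Proposition 5.1 and Theorem 3.4.

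In both cases the explicit formulas give $c$ and $z$ in $O(n)$ operations. For the bit bound in the plane, each coordinate involves only $O(1)$ of the denominators $\sigma_{ji}$. In $\mathbb R^3$, all positions have a common denominator $O(2^\beta)$. □

## 6 Finding $\epsilon$-Close Solutions

By Theorem 1.1, an $(\epsilon/n)^{O(1)}$-close solution of (1), for any divergence, distinguishes feasible systems from those in which every $y\ge0$ has residual at least $\epsilon$. For the Euclidean divergence we can also recover $y$.

**Theorem 6.1.** *Let a feasible normalized system and $\epsilon\in(0,1)$ be given. In $O(n)$ operations we can construct a Euclidean instance of (1), either with $k=2$ and $n=O((p+q)q)$ or with $k=3$ and $n=O(\operatorname{size}(A))$, with coordinates of magnitude $n^{O(1)}$. From any $(\epsilon/n)^{O(1)}$-close solution, a further $O(n)$ operations give $\hat y\ge0$ with $\|A\hat y-b\|_\infty\le\epsilon$.*

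The idea is to append the equations $\delta y=0$ for a tiny $\delta$. They barely affect the other equations, and their residuals can be read off the projection. The proof is in Appendix A.2.

**Corollary 6.2.** *Let $a\ge1$. Suppose $\epsilon$-close Euclidean projections, for coordinates bounded by $U$, can be found in $n^a\log^{O(1)}(nU/\epsilon)$ operations.*

- *If this holds for $k=2$, then feasible normalized systems with $p\le q$ can be solved to residual $\epsilon$ in $q^{2a}\log^{O(1)}(q/\epsilon)$ operations.*
- *If it holds for $k=3$, then all feasible normalized systems can be solved to residual $\epsilon$ in $\operatorname{size}(A)^a\log^{O(1)}(\operatorname{size}(A)/\epsilon)$ operations.*

For comparison, the fastest general methods for dense systems rely on fast matrix multiplication (Cohen et al., 2021). To our knowledge, neither $a=1$ in the first bound nor any $a<2$ in the second has been achieved for linear programming.

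## 7 Consequences for Exact Algorithms

**Corollary 7.1.** *For rational input, each of the following problems is P-complete. Each has a strongly polynomial algorithm if and only if linear programming does.*

1. *Decide whether $z\in\mathcal{PH}(c)$, for entries in the plane.*
2. *Decide whether one finite experiment with three states is a garbling of another.*
3. *Given points in the plane (repetitions allowed) with responses $\pm1$, decide whether the least-squares convex regression has all fitted values zero.*

The proof is in Appendix A.3. Whether linear programming has a strongly polynomial algorithm is the question behind Smale's ninth problem (Smale, 1998). By contrast, the analogues of all three problems with one dimension or one state fewer are solved by sorting and partial sums.

## 8 Few Distinct Entries

The hard instances have $d=\Theta(n)$ at most, so Corollary 6.2 also applies to any $O(n\log d)$ bound for vector entries. In the plane, the superlinear cost can at least be confined to $d$.

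**Theorem 8.1.** *Let $k=2$, let all entries of $c$ and $z$ lie in the unit disk, and let $c$ have $d$ distinct entries. A randomized algorithm finds an $\epsilon$-close Euclidean projection with constant probability, using $(n+d^4)\log^{O(1)}(n/\epsilon)$ arithmetic operations in expectation.*

The algorithm applies a cutting-plane method to a $d$-dimensional dual and evaluates that dual by range searching. The proof is in Appendix A.4.

## 9 Conclusions

Projection onto a permutahedron costs about as much as sorting for scalar entries, and at least as much as linear programming for planar entries. Our hardness results are reductions rather than unconditional lower bounds. They concern exact or high-accuracy computation, with $c$ part of the input. We do not know whether the planar problem has a subquadratic high-accuracy algorithm, or whether it remains hard when $c$ is a fixed square grid.

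## A Deferred Proofs

### A.1 Section 3 Proofs

**Proof of Lemma 3.3.** (i) Take $f$ from (E2). Starting from $m^0$, move $f_e/\Lambda$ units of each contact $e$ from its tail to its head, and call the resulting allocation $m$. It is nonnegative, because $|f_e|/\Lambda\le1$ on every contact and $f_{e_i}=y_i\ge0$. We have $\sum_sm(s,e)=2$. Since $\partial f$ has zero mass at every site, we also have $\sum_em(s,e)=n_s$.

Let each row $l\in I_s$ of $P$ put weight $m(s,e)/(2n_s)$ on each copy of $c_e$. Then $P$ is doubly stochastic, and

$$(Pc)_l=\frac1{n_s}\sum_em(s,e)\,c_e=z(Ay)_l.$$

(ii) Write $x=Pc$ with $P$ doubly stochastic. Let $m(s,e)$ be the total weight that the rows in $I_s$ put on the two copies of $c_e$. Then $m$ and $m^0$ have the same row and column sums, so

$$L(x)_s=\sum_e(m-m^0)(s,e)\,(1,c_e).$$

Let $w$ be any test function. Subtracting $w_{e^-}(c_e)$ from all the terms belonging to $e$ gives

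$$\langle w,L(x)\rangle=\sum_e(m-m^0)(e^+,e)\,\operatorname{jump}_e(w)+\sum_e\sum_{s\ne e^\pm}m(s,e)\big(w_s(c_e)-w_{e^-}(c_e)\big).\tag{11}$$

Let $M=\sum_e\sum_{s\ne e^\pm}m(s,e)$. For $w=\ell$, (3) and (11) give $\operatorname{gap}(x)\ge M/4\ge0$.

Now put $y_i=\Lambda\,m(e_i^+,e_i)\ge0$, and recall that $m^0(e_i^+,e_i)=0$. For $w=w^j$, the first sum in (11) is $(Ay)_j/\Lambda$ by (E1). The second has magnitude at most $2\Lambda M\le8\Lambda\operatorname{gap}(x)$ by (E4). □

**Proof of Lemma 3.5.** Let $H_a=L_{s_1}+\dots+L_{s_a}$, and let $\xi$ be the axis coordinate of the hinge between $s_a$ and $s_{a+1}$. The function $\min(t-\xi,0)$ belongs to $\mathcal H$. Its work vanishes, so the axis coordinate of the moment of $H_a$ equals $\xi$ times its mass.

The vectors with this property form a $k$-dimensional space, and the vectors $(1,c_e)$ of the hinge are a basis of it. Use the coefficients of $H_a$ in this basis as the flow from $s_a$ to $s_{a+1}$. They are at most $C(1+R)\|H_a\|$ in magnitude, as one sees by translating the hinge to the origin. The resulting load at $s_a$ is $H_{a-1}-H_a=-L_{s_a}$, where $H_0=H_r=0$. □

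### A.2 Section 6 Proofs

**Proof of Theorem 6.1.** For $k=3$, first pass to three nonzeros per column as in the proof of Theorem 1.1. This changes $\epsilon$ by a polynomial factor.

For $\delta\in(0,1]$ put

$$\tilde A=\begin{pmatrix}A\\\delta I\end{pmatrix},\qquad\tilde b=\begin{pmatrix}b\\0\end{pmatrix}.$$

Encode $\tilde A$ by Proposition 4.1 or 5.1. Neither $n$ nor $\Lambda$ depends on $\delta$.

Let $z=z(\tilde b)$, and let $v$ be the list with $v_l=s$ for $l\in I_s$. The instance is the projection of $z+v$ onto $\mathcal{PH}(c)$; call the projection $x^*$. By (4), $\langle v,x-z\rangle=-\operatorname{gap}(x)$, so

$$\|x-(z+v)\|^2=\|x-z\|^2+2\operatorname{gap}(x)+\|v\|^2.$$

Let $y^0$ solve the system, and put $x^0=z(\tilde Ay^0)$. Then $x^0\in\mathcal{PH}(c)$ by Lemma 3.3(i), and $\operatorname{gap}(x^0)=0$ by (4). Moreover,

$$\|x^0-z\|\le\frac\delta\Lambda\Big\|\sum_iy^0_i\tau^{p+i}\Big\|\le\delta.$$

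Comparing $x^*$ with $x^0$ gives $\|x^*-z\|\le\delta$ and $\operatorname{gap}(x^*)\le\delta^2/2$. Lemma 3.3(ii) then provides $y\ge0$ with

$$|\Lambda\langle w^j,L(x^*)\rangle-(\tilde Ay)_j|\le4\Lambda^2\delta^2\quad\text{for all }j.\tag{12}$$

Let $K=5\Lambda^2\sqrt n$. For $j\le p$, (4), (5) and (12) give $\|Ay-b\|_\infty\le K\delta$.

Given $\hat x$ with $\|\hat x-x^*\|\le\delta^2$, output

$$\hat y_i=\max\{0,\ \Lambda\langle w^{p+i},L(\hat x)\rangle/\delta\}.$$

Since $(\tilde Ay)_{p+i}=\delta y_i$, (5) and (12) give $|\hat y_i-y_i|\le K\delta$. Hence $\|A\hat y-b\|_\infty\le(q+1)K\delta$. It suffices to take $\delta=\epsilon/(5(q+1)\Lambda^2n)$.

It remains to bound the cost of computing $\hat y$. In $\mathbb R^3$, each $w^{p+i}$ is nonzero at $O(1)$ sites. In the plane, we first sum the moments of $L(\hat x)$ down each grid column from the top, after which each $\hat y_i$ costs $O(q)$ operations. In both cases the total is $O(n)$. □

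### A.3 Section 7 Proofs

**Proof of Corollary 7.1.** Problems 1 and 2 are linear feasibility problems of polynomial size. In problem 3, the fit is the projection of the response vector onto the cone of value vectors of convex functions. It is zero exactly when the responses have nonpositive inner product with every member of that cone. By (2), this is problem 1 with $z$ the points of response $+1$ and $c$ those of response $-1$; if the two counts differ, the answer is no. So problems 1 and 3 are equivalent, and all three problems reduce to linear programming and lie in P.

*Hardness of problem 1.* De Loera et al. (2020) show that linear programming reduces in strongly polynomial time to deciding whether the origin lies in the convex hull of given rational points. After scaling, this is a normalized system with the equation $\sum_iy_i=1$. The planar construction uses $O(pq)$ arithmetic operations. Its numbers have polynomial encoding length, since each is a fixed rational expression in sums of input numbers and small integers.

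Circuit evaluation is log-space reducible to linear feasibility (Dobkin et al., 1979). Use a variable in $[0,1]$ for each gate, with constraints $g=1-g'$ for a negation and $g'+g''-1\le g\le\min(g',g'')$ for a conjunction. Fix the inputs, and fix the output to $1$. Adding slack variables and dividing the right-hand side by twice the number of variables gives a normalized system with $O(\log n)$-bit data. The planar construction can be carried out on it in logarithmic space.

*Hardness of problem 2.* The moments of each $\tau^j$ sum to zero, so our instances satisfy $\sum_lz_l=\sum_lc_l$. Map the plane by an injective affine map into $\{u\in\mathbb R^3:u_1+u_2+u_3=1\}$, so that all entries become positive vectors. This gives $n\times3$ matrices $\hat c$ and $\hat z$ with equal column sums. Dividing the columns by these sums gives two experiments with three states and $n$ signals.

The second experiment is a garbling of the first exactly when $G\hat c=\hat z$ for some column-stochastic $G$. Multiplying by the all-ones vector shows that such a $G$ is doubly stochastic. So the garbling exists exactly when $z\in\mathcal{PH}(c)$. □

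### A.4 Section 8 Proofs

We use two published results.

- (Matoušek, 1992.) After $O(n\log n)$ preprocessing of $n$ weighted points in the plane, the total weight in any query triangle can be found in $\sqrt n\log^{O(1)}n$ time.
- (Lee et al., 2015.) A convex function on a cube in $\mathbb R^d$ can be minimized to within $\gamma$ times its range, with constant probability. The expected cost is $O(d\log(d/\gamma))$ value and subgradient queries and $d^3\log^{O(1)}(d/\gamma)$ further operations.

**Proof of Theorem 8.1.** Let $v_1,\dots,v_d$ be the distinct entries of $c$, and let $\kappa\in\mathbb N^d$ list their multiplicities. Then $x\in\mathcal{PH}(c)$ exactly when $x_l=\sum_j\pi_{lj}v_j$ for probability vectors $\pi_l$ with $\sum_l\pi_l=\kappa$. Dualizing the last constraint gives the concave function

$$D(\psi)=\sum_l\min_{\pi_l}\Big\{\tfrac12\Big\|\sum_j\pi_{lj}v_j-z_l\Big\|^2+\langle\psi,\pi_l\rangle\Big\}-\langle\psi,\kappa\rangle.$$

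A supergradient of $D$ is $\sum_l\pi_l(\psi)-\kappa$, where the $\pi_l(\psi)$ are minimizers. Let $x(\psi)$ be the corresponding list, and let $x^*$ be the projection. Strong duality and strong convexity in $x$ give

$$\tfrac12\|x(\psi)-x^*\|^2\le\max D-D(\psi).\tag{13}$$

At a primal-dual optimum, each index $j$ lies in the support of some $\pi_l$. The optimality conditions for that $l$ give $\psi_j-\psi_{j'}\le\langle z_l-x_l^*,v_j-v_{j'}\rangle\le4$ for all $j'$. Adding a constant to $\psi$ does not change $D$, so $D$ has a maximizer in $[-2,2]^d$. Its range on this cube is $O(n)$.

To evaluate $D$, compute and triangulate the lower convex hull of the points $(v_j,\psi_j)$ in $O(d\log d)$ time. Let $g$ be the resulting convex function, equal to $+\infty$ outside $\operatorname{conv}\{v_j\}$. Then $x_l(\psi)$ is characterized by $z_l\in x_l+\partial g(x_l)$.

Each face of the triangulation, added to the subdifferential of $g$ on its relative interior, is a convex region. These regions subdivide the plane with total complexity $O(d)$. On each region, $\pi_l(\psi)$ can be taken to be an affine function of $z_l$ with at most three nonzero coordinates. Points on region boundaries are assigned by an infinitesimal generic shift.

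The value and supergradient of $D$ are thus determined by the sums, over each region, of the monomials of degree at most two in $z_l$. This takes $O(d)$ triangle queries.

Run the cutting-plane method with $\gamma=\Theta(\epsilon^2/n)$, and then output $x(\psi)$ by point location. By (13), the output is $\epsilon$-close. The total cost is $(n+d^2\sqrt n+d^3)\log^{O(1)}(n/\epsilon)$, and $d^2\sqrt n\le(n+d^4)/2$. □
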